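\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BM}{\mathbb B}
\newcommand{\Sec}{\mathbb S}
\newcommand{\cyc}{\mathcal C}
\newcommand{\En}{\mathcal E}
\newcommand{\barA}{\bar A}
\newcommand{\lo}{\underline\alpha_n}
\newcommand{\hi}{\bar\alpha_n}
\newcommand{\dto}{\Rightarrow}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}

\title{Stepsize-Uniform Self-Normalized Inference for Temporal-Difference
Learning under Sharp Recurrence Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

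\begin{abstract}
Self-normalized confidence regions for constant-stepsize temporal-difference
(TD) learning rest on a functional central limit theorem (FCLT). Zeng, Zhang,
and Shao proved it for uniformly ergodic chains and finitely many stepsizes
chosen in advance. We prove an FCLT jointly in time and stepsize, and determine
how much recurrence it needs. Let $T$ be the regeneration time of the data
chain. At fixed stepsizes, on-policy TD(0) needs only $\E T^3<\infty$, whereas
general bounded linear recursions need an exponential moment. Neither
condition can be weakened. With horizon-indexed stepsizes $\alpha_n$ and
Richardson--Romberg extrapolation of order $q$, the FCLT centered at the
projected Bellman solution holds for all bounded linear recursions with
$\E T^s<\infty$, $s>2$, if and only if $n\alpha_n\to\infty$,
$\sqrt n\,\alpha_n^{q+1}\to0$, and $\alpha_n=O(n^{-1/s}\log n)$. For on-policy
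TD the last condition relaxes to $\sqrt n\,\alpha_n^{s-1}\to0$, and this
exponent is optimal. Inside these windows, the stepsizes and the bounded
extrapolation weights may be selected from the data by any rule without
changing asymptotic coverage.
\end{abstract}

\begin{quote}\small\noindent\textbf{Keywords:} temporal-difference learning,
functional central limit theorem, Harris chain, regeneration,
self-normalization, post-selection inference\end{quote}

\section{Introduction}

\subsection{Overview and Inferential Targets}

The value of a policy is often estimated by running linear TD learning at a
constant stepsize $\alpha$ along one trajectory and averaging the iterates
$\theta_t^\alpha$. The average settles at a point $\theta_\alpha$ that in
general differs from the projected Bellman solution $\theta^*$.
Richardson--Romberg (RR) extrapolation combines several stepsizes to shrink
the difference. \citet{ZZS} built a method of inference on this estimator.
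They prove an FCLT around the stationary targets at fixed stepsizes (their
Theorems 4 and 5) and around $\theta^*$ when the stepsize depends on the
horizon $n$ (their Theorem 7), and then self-normalize.

Their theory has two restrictions. First, the data chain must be stationary
and uniformly geometrically ergodic. This excludes a queue with an unbounded
buffer, and episodic tasks whose episode lengths have polynomial tails.
Second, the stepsizes must be fixed before the data are seen. They leave open
whether inference can remain valid after the stepsize, the RR design, or the
rate exponent has been chosen adaptively.

We relax both restrictions. We make the stepsize an index of the limit process
and study the field
\begin{equation}\label{eq:field}
 C_n(r,\alpha):=n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}
 (\theta_t^\alpha-\theta_\alpha),\qquad r\in[0,1].
\end{equation}
Every centered RR path is a linear combination of sections of this field.
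Fixed stepsizes correspond to interior sections of its limit, and
horizon-indexed stepsizes to the edge $\alpha=0$. We measure dependence by the
regeneration time $T$ of the chain. Table~\ref{tab:regimes} lists the resulting
conditions.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Recursion & Fixed stepsize, center $\theta_\alpha$
& $\alpha_n=n^{-\nu}$, center $\theta^*$, $\E T^s<\infty$\\
\midrule
On-policy TD(0) & $\E T^3<\infty$
& $\max\{\frac1{2(q+1)},\frac1{2(s-1)}\}<\nu<1$\\[4pt]
Bounded linear & $\E e^{cT}<\infty$ for some $c>0$
& $\max\{\frac1{2(q+1)},\frac1s\}<\nu<1$\\
\bottomrule
\end{tabular}
\caption{Conditions for the FCLT, with RR order $q$ and $s>2$. The moment
conditions and all endpoints are optimal. From a fixed initial value,
exponents $\nu\ge1/2$ are covered after a burn-in.}
\label{tab:regimes}
\end{table}

The fixed-stepsize conditions reflect what can happen in one long excursion. A
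bounded observable accumulates at most a multiple of $T$, so sample means need
two moments. A TD iterate can drift to order $T^{1/2}$, so its sum can reach
order $T^{3/2}$. A general linear recursion can grow exponentially in $T$.

\subsection{Contributions}

There are three main results.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item The field \eqref{eq:field} converges to a continuous Gaussian field,
uniformly over stepsizes from any $\lo\gg1/n$ up to a fixed constant
(Theorem~\ref{thm:uniform}). The chain may be periodic and may start anywhere.
For on-policy TD it need not be geometrically ergodic.
\item The FCLT at $\theta^*$ holds with any $s>2$ moments of $T$, uniformly over
all RR designs in the window (Theorem~\ref{thm:star}). This answers the
post-selection question of \citet{ZZS} for selection among constant-stepsize
runs in that window (Corollary~\ref{cor:select}).
\item The recurrence conditions and the windows are sharp
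(Theorems~\ref{thm:nec-fixed} and~\ref{thm:nec-window}). For bounded linear
recursions the window is characterized exactly, including a logarithmic factor.
\end{enumerate}
Theorems~\ref{thm:uniform} and~\ref{thm:star} contain the three FCLTs of
\citet{ZZS} as special cases.

\subsection{Relation to Existing Work}

Linear TD goes back to \citet{Sutton} and \citet{TVR}, and the self-normalizer
to \citet{KVB} and \citet{Shao}. Table~\ref{tab:lit} compares the closest limit
theorems. \citet{HCX22,HCX24} give a bias expansion and a CLT for Markovian
linear recursions, and \citet{LNS} give moment bounds for the RR estimator.
With independent data, \citet{XZ} and \citet{LLRW} prove FCLTs at a fixed
stepsize, and \citet{KW} obtain strong approximations along a deterministic
horizon-indexed sequence. These works on independent data cover nonlinear
updates, which we do not.

\begin{table}[ht]
\centering\small
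\begin{tabular}{@{}llll@{}}
\toprule
Work & Sampling & Stepsizes & Limit\\
\midrule
\citet{XZ} & i.i.d. & Fixed & FCLT\\
\citet{LLRW} & i.i.d. & Fixed & FCLT\\
\citet{KW} & i.i.d. & Horizon-indexed & FCLT\\
\citet{HCX24} & Uniformly ergodic & Fixed & CLT\\
\citet{ZZS} & Uniformly ergodic & Fixed or horizon-indexed & FCLT\\
This paper & Harris, moments of $T$ & Whole range jointly & Gaussian field\\
\bottomrule
\end{tabular}
\caption{Limit theorems for averages of constant-stepsize iterates.}
\label{tab:lit}
\end{table}

For stepsizes that decrease within a Markovian run, see \citet{LLZ},
\citet{BCDKM}, and \citet{CQZ}. Beyond uniform ergodicity, \citet{DMNSW} prove
stability of the matrix products under a drift condition that implies
geometric ergodicity, and \citet{SJ} study error bounds for TD under polynomial
mixing. That long excursions can destroy moment stability is known
\citep{DMNSW,BCDKM}, and our linear counterexample uses this mechanism.

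The proofs borrow several ideas. Regeneration is due to \citet{AN} and
\citet{Num}. The corrector in Proposition~\ref{prop:decomp} is a conditional
version of the weights of \citet{PJ}, and it takes the place of the
augmented-chain Poisson solution of \citet{ZZS}. The Neumann series for the
bias follows \citet{HCX22}. Stability comes from a perturbed Lyapunov function
\citep{KY}. For TD it comes from a pathwise potential inequality in the
tradition of \citet{SW} and \citet{Li08}, combined with an excitation argument
from adaptive filtering \citep{Guo}. These stability estimates are tools,
proved here for completeness and not claimed as contributions. Uniformity in
the stepsize is obtained by complexifying it and using the mean value property.

Sections~\ref{sec:form} and~\ref{sec:ass} give the setting.
Sections~\ref{sec:uniform} and~\ref{sec:star} state the limit theorems, and
Section~\ref{sec:nec} their converses. Section~\ref{sec:disc} discusses scope.
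The appendices contain the proofs.

\section{Policy Evaluation and Inferential Targets}\label{sec:form}

\subsection{Linear Recursions and On-Policy TD}

Let $\{Y_t\}_{t\ge0}$ be a Markov chain with kernel $P$ and invariant law $\mu$.
Put $A_t=\mathcal A(Y_t)\in\R^{d\times d}$ and $b_t=\mathcal B(Y_t)\in\R^d$,
with $\mu$-means $\barA$ and $\bar b$. For all stepsizes we run, on the same data,
\[
 \theta_t^\alpha=(I-\alpha A_t)\theta_{t-1}^\alpha+\alpha b_t .
\]
With $\theta^*=\barA^{-1}\bar b$ and $\xi_t=b_t-A_t\theta^*$, the error
$e_t^\alpha=\theta_t^\alpha-\theta^*$ obeys
\begin{equation}\label{eq:err}
 e_t^\alpha=(I-\alpha A_t)e_{t-1}^\alpha+\alpha\xi_t .
\end{equation}
Write $\Pi_{i:t}^\alpha=(I-\alpha A_t)\cdots(I-\alpha A_i)$, with empty products
equal to $I$. The symbol $|\cdot|$ denotes the Euclidean or operator norm.

By \emph{on-policy TD} we mean the following case. The data are the successive
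transitions $Y_t=(S_{t-1},R_t,S_t)$ of a Markov reward process with bounded
rewards and discount $\gamma\in[0,1)$. The features $\varphi_t=\varphi(S_t)$ are
scaled so that $|\varphi|\le1$, their stationary second-moment matrix
$\Sigma_\varphi$ is nonsingular, and
\[
 A_t=\varphi_{t-1}(\varphi_{t-1}-\gamma\varphi_t)^\top,\qquad
 b_t=R_t\varphi_{t-1}.
\]

\subsection{Richardson--Romberg Designs and the Self-Normalizer}

A \emph{design} consists of finitely many stepsizes $\alpha_\ell$ and weights
$w_\ell$ with $\sum_\ell w_\ell=1$. It has \emph{order} $q\ge0$ if
$\sum_\ell w_\ell\alpha_\ell^i=0$ for $1\le i\le q$. Its path is
$\vartheta_t=\sum_\ell w_\ell\theta_t^{\alpha_\ell}$, with average
$\bar\vartheta_n$. For a contrast matrix $R$, define
\begin{align*}
 \widehat V_n&=n^{-2}\sum_{k\le n}
 \Big\{\sum_{t\le k}(\vartheta_t-\bar\vartheta_n)\Big\}
 \Big\{\sum_{t\le k}(\vartheta_t-\bar\vartheta_n)\Big\}^\top,\\
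 \mathcal R_n&=\big\{v:\ n(R\bar\vartheta_n-v)^\top(R\widehat V_nR^\top)^{-1}
 (R\bar\vartheta_n-v)\le c_{1-\eta}\big\}.
\end{align*}
Here $c_{1-\eta}$ is the $(1-\eta)$ quantile of
$\BM(1)^\top(\int_0^1\bar\BM\bar\BM^\top dr)^{-1}\BM(1)$, where $\BM$ always
denotes a standard Brownian motion of the appropriate dimension and
$\bar\BM(r)=\BM(r)-r\BM(1)$. We use Lemma 9 and Proposition 10 of \citet{ZZS},
which allow triangular arrays, in this form: if $R\Omega R^\top\succ0$, then
\begin{equation}\label{eq:transfer}
 n^{-1/2}\sum_{t\le nr}(\vartheta_t-\theta^{(n)})\dto\Omega^{1/2}\BM(r)
 \text{ in }D([0,1],\R^d)
 \quad\text{implies}\quad \Pr(R\theta^{(n)}\in\mathcal R_n)\to1-\eta .
\end{equation}
The center $\theta^{(n)}$ may be random, since the result can be applied to
$\vartheta_t-\theta^{(n)}$.

\section{Assumptions and Regeneration}\label{sec:ass}

\begin{assumption}[Harris sampling and bounded updates]\label{a:chain}
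The chain is positive Harris recurrent on a Polish space, with arbitrary
initial law. The maps $\mathcal A$ and $\mathcal B$ are measurable and bounded.
Put $K_A=\sup|\mathcal A|$.
\end{assumption}

\begin{assumption}[Mean stability]\label{a:mean}
All eigenvalues of $\barA$ have positive real part.
\end{assumption}

Both assumptions are in force throughout. The second is automatic for
on-policy TD, where $\barA+\barA^\top\succeq2(1-\gamma)\Sigma_\varphi$.

We recall the splitting construction \citep[Section VII.3]{Asm}. There are a set
$\mathsf C$ with $\mu(\mathsf C)>0$, an integer $m_0\ge1$, a number
$\epsilon_0>0$, and a law $\mu_0$ with $P^{m_0}(y,\cdot)\ge\epsilon_0\mu_0$ for
$y\in\mathsf C$. When $Y_t\in\mathsf C$, toss a coin with success probability
$\epsilon_0$. Draw $Y_{t+m_0}$ from $\mu_0$ after a success and from the residual
kernel otherwise. Fill in the intermediate states from their conditional law,
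and resume tossing from time $t+m_0$.

Let $\tau_0<\tau_1<\cdots$ be the success times, starting from the second one.
Cycle $j$ is $\cyc_j=\{\tau_{j-1}+1,\dots,\tau_j\}$ and has length $T_j$. Put
$T=T_1$ and $\lambda=\E T<\infty$. Let $U_j$ consist of the path from $m_0$
steps after the preceding success up to $\tau_j$, together with an independent
uniform variable that generates the $m_0-1$ states before this path. Then:
\begin{itemize}[leftmargin=*]
\item The $U_j$, $j\ge0$, are i.i.d. The length $T_j$ is a function of $U_j$,
and the data of cycle $j$ are a fixed function of $(U_{j-1},U_j)$. In
particular, the cycles are $1$-dependent.
\item $\E\sum_{t\in\cyc_1}f(Y_t)=\lambda\mu(f)$ for bounded $f$.
\end{itemize}
Moment conditions on $T$ need only hold for one splitting. On a countable space,
$T$ can be the return time to a state. Geometrically ergodic chains admit a
splitting in which $T$ has an exponential moment. Under uniform ergodicity we
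take $\mathsf C$ to be the whole space, so that $T/m_0$ is geometric
\citep[Chapters 15 and 16]{MT}. When $\E T^2<\infty$, the classical
regenerative FCLT gives
\begin{equation}\label{eq:omega0}
 n^{-1/2}\barA^{-1}\sum_{t\le nr}\xi_t\dto\Omega_0^{1/2}\BM(r),
\end{equation}
and this defines $\Omega_0$.

\begin{assumption}[Smallest stepsize and initialization]\label{a:init}
The stepsize ranges over $I_n=[\lo,\hi]$, where $\lo\to0$ and $n\lo\to\infty$.
The initial values, which may depend on $n$, on $\alpha$, and on the data, satisfy
\[
 \Delta_n:=\sup_{\alpha\in I_n}\alpha^{-1/2}|\theta_0^\alpha-\theta^*|
 =o_p(\sqrt{n\lo}).
\]
\end{assumption}

Fixed bounded initial values qualify when $\sqrt n\,\lo\to\infty$. Unused
stepsizes can be assigned the initial value $\theta^*$. Hence finitely many
recursions started within $O_p(\sqrt\alpha)$ of $\theta^*$ always qualify, and
this covers the stationary starts of \citet{ZZS}. Suprema are understood in
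outer probability where necessary.

\begin{assumption}[Fixed largest stepsize]\label{a:fixed}
We have $\hi=\bar\alpha$, and one of the following holds.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The recursion is on-policy TD, $\E T^3<\infty$, and
$\gamma^2\bar\alpha^2<(1-\gamma^2)(1-\bar\alpha)$.
\item $T$ has an exponential moment, and $\bar\alpha\le\alpha_0$ for the
problem-dependent $\alpha_0>0$ of Appendix~\ref{app:stab}.
\item The chain is uniformly ergodic, and for some $p_0>2$ and $c,C>0$,
$\sup_y\E_y|\Pi^\alpha_{1:t}|^{p_0}\le Ce^{-c\alpha t}$ for all $t\ge0$ and
$0<\alpha\le\bar\alpha$.
\end{enumerate}
\end{assumption}

By Theorem 1 of \citet{ZZS}, case (F3) includes their entire stepsize range.
Case (F1) allows, for example, $\bar\alpha=0.13$ at $\gamma=0.99$.

\section{Stepsize-Uniform Limit Theory}\label{sec:uniform}

We first rewrite the recursion on the time scale of cycles and state its
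stability. An exact decomposition of the cycle sums then leads to the FCLT, and
the FCLT to confidence regions.

\subsection{Stability and the Cycle Recursion}

As a device of proof, we run \eqref{eq:err} with a complex stepsize $z$. For
$t\in\cyc_j$, let $\Phi_t=\Pi^z_{\tau_{j-1}+1:t}$ and
$y_t=z\sum_{i=\tau_{j-1}+1}^t\Pi^z_{i+1:t}\xi_i$. Define the random polynomials
in $z$
\[
 B_j=\sum_{t\in\cyc_j}A_t\Pi^z_{\tau_{j-1}+1:t-1},\quad
 g_j=\sum_{t\in\cyc_j}\Pi^z_{t+1:\tau_j}\xi_t,\quad
 N_j=\sum_{t\in\cyc_j}\Phi_t,\quad h_j=\sum_{t\in\cyc_j}y_t .
\]
With $M_j=I-zB_j$ and $x_j=e_{\tau_j}$, the recursion becomes
\begin{equation}\label{eq:cycle}
 x_j=M_jx_{j-1}+zg_j,\qquad e_t=\Phi_tx_{j-1}+y_t\quad(t\in\cyc_j).
\end{equation}
Put $W_j=\max_{\tau_{j-1}\le i\le t\le\tau_j}|\Pi^z_{i+1:t}|\ge1$ and
$h_j^*=\sum_{t\in\cyc_j}|y_t|$.

For use in Section~\ref{sec:star} we allow a \emph{cutoff} $u\le\infty$. On a
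cycle with $T_j>u$, we replace $\Phi_t,y_t,B_j,g_j,N_j,h_j,W_j$ by their values
at $z=0$, keep $M_j=I-zB_j$, and read \eqref{eq:cycle} as a definition. This
changes nothing before the first such cycle. For every cutoff,
\begin{equation}\label{eq:zero}
 \E B_1(0)=\lambda\barA,\qquad \E g_1(0)=0,\qquad N_1(0)=TI,\qquad h_1(0)=0.
\end{equation}
The definitions and the identity
$\Pi^z_{i+1:t}-I=-z\sum_{k=i+1}^tA_k\Pi^z_{i+1:k-1}$ also give
\begin{equation}\label{eq:elem}
\begin{gathered}
 |B_j|+|g_j|+\textstyle\sum_{t\in\cyc_j}|\Phi_t|\le CT_jW_j,\qquad
 h_j^*\le C|z|T_j^2W_j,\\
 |B_j(z)-B_j(0)|+|g_j(z)-g_j(0)|\le CT_jW_j\min\{1,|z|T_j\}.
\end{gathered}
\end{equation}

Extend $(U_j)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. This defines
the cycle quantities for all $j$. Let $\E_j$ be expectation given
$(U_i)_{i\le j}$, and put
$\|X\|_{(p)}=\operatorname{ess\,sup}(\E_0|X|^p)^{1/p}$. We use repeatedly, with
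shifts of the index, that $\|\,|X||V|\,\|_p\le\|X\|_{(p)}\|V\|_p$ when $V$ is a
function of $(U_i)_{i\le0}$. Finally, let
\[
 \Sec=\{z:0<|z|<\rho,\ |\arg z|<\omega\},\qquad \kappa=\min\{1/2,\ p/2-1\}.
\]

\begin{proposition}[Stability on a sector]\label{prop:stab}
Under Assumption~\ref{a:fixed} and with $u=\infty$, there are $p>2$,
$\rho>\bar\alpha$, and $\omega,c,C>0$ such that, for $z\in\Sec$ and $j\ge0$,
\begin{align}
 \|M_j\cdots M_1\|_{(p)}&\le Ce^{-c|z|j},\tag{S1}\label{S1}\\
 \|T_1W_1\|_{(p)}&\le C,\tag{S2}\label{S2}\\
 \|h_1^*\|_2&\le C|z|^\kappa.\tag{S3}\label{S3}
\end{align}
\end{proposition}

\subsection{Uniform FCLT}

\begin{proposition}[Cycle decomposition]\label{prop:decomp}
Suppose \eqref{S1} and \eqref{S2} hold on $\Sec$ for some $p>2$ and some cutoff.
The constants below depend only on the problem, on $p$, on the constants in
\eqref{S1} and \eqref{S2}, and on an upper bound for $\rho$.
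\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The series $x_j^\circ=z\sum_{i\le j}M_j\cdots M_{i+1}g_i$ is a stationary
solution of the first equation in \eqref{eq:cycle}, and for $n\ge0$,
\[
 \Big\|\max_{0\le j\le n}|x_j^\circ|\Big\|_p\le C|z|^{1/2}(1+n|z|)^{1/p}.
\]
\item There are matrices $G_j=G(U_j)$ and $K_j=K(U_{j-1},U_j)$ with
$|G_j-\barA^{-1}|\le C|z|$, $|K_j|\le CT_jW_j$, and $\E_{j-1}K_j=0$, for which
the following holds. Put
\[
 \beta(z)=\lambda^{-1}\E[G_1g_1+h_1],\qquad f_j=G_jg_j+h_j-\beta T_j,\qquad
 \zeta_j=f_j+K_jx_{j-1}^\circ,
\]
and $e_t^\circ=\Phi_tx_{j-1}^\circ+y_t$ for $t\in\cyc_j$. Then
\begin{equation}\label{eq:decomp}
 \sum_{t\in\cyc_j}(e_t^\circ-\beta)
 =\zeta_j-z^{-1}(G_jx_j^\circ-G_{j-1}x_{j-1}^\circ).
\end{equation}
All these quantities are almost surely holomorphic on $\Sec$.
\item For each real $m\in[1,p-1]$ there is a polynomial $\pi_m$ of degree less
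than $m$, with $\pi_m(0)=0$, such that $|\beta(z)-\pi_m(z)|\le C|z|^m$. In
particular, $|\beta(z)|\le C|z|$.
\end{enumerate}
\end{proposition}

Identity \eqref{eq:decomp} splits a cycle sum into a $1$-dependent term, a
martingale difference of size $|z|^{1/2}$, and a telescoping term. The bounds
hold down to $z=0$, so one argument serves fixed and vanishing stepsizes. Under
Assumption~\ref{a:fixed} we set $\theta_\alpha=\theta^*+\beta(\alpha)$.

\begin{theorem}[Stepsize-uniform FCLT]\label{thm:uniform}
Under Assumptions~\ref{a:chain}--\ref{a:fixed},
\[
 C_n(r,\alpha\vee\lo)\dto Z(r,\alpha)\qquad
 \text{in }\ell^\infty([0,1]\times[0,\bar\alpha];\R^d).
\]
The limit is a centered Gaussian field with continuous paths. Its covariance has
the form
$\E[Z(r,\alpha)Z(r',\alpha')^\top]=(r\wedge r')\,\Omega(\alpha,\alpha')$, and
$\Omega(0,0)=\Omega_0$.
\end{theorem}

The kernel $\Omega$ is given in \eqref{eq:kernel}. The theorem implies that
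$n^{-1}\sum_{t\le n}\theta_t^\alpha\to\theta_\alpha$ in probability from every
initial value. Thus $\theta_\alpha$ is the mean of any integrable stationary
solution, and it agrees with the target of \citet{ZZS}. Their Theorems 4 and 5
follow by evaluating the field at finitely many stepsizes in case (F3).

\subsection{RR Limit and Self-Normalized Inference}

\begin{corollary}[Inference for the RR target]\label{cor:fixed}
Under Assumptions~\ref{a:chain}--\ref{a:fixed}, let
$(\hat\alpha_\ell,\hat w_\ell)_{\ell\le L}$ be a possibly data-dependent design
with stepsizes in $I_n$. Suppose it converges in probability to a deterministic
$(\alpha_\ell,w_\ell)_{\ell\le L}$, and that
$\sum_{k,\ell}w_kw_\ell R\,\Omega(\alpha_k,\alpha_\ell)R^\top\succ0$. Then
$\mathcal R_n$ covers $R\sum_\ell\hat w_\ell\theta_{\hat\alpha_\ell}$ with
probability tending to $1-\eta$.
\end{corollary}

Indeed, Slutsky's lemma and the continuity of $Z$ give
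$\sum_\ell\hat w_\ell C_n(\cdot,\hat\alpha_\ell)\dto
\sum_\ell w_\ell Z(\cdot,\alpha_\ell)$, and \eqref{eq:transfer} applies.

\section{Inference for the Projected Bellman Solution}\label{sec:star}

\subsection{Horizon-Indexed FCLT and Data-Dependent Designs}

When the whole range $I_n$ shrinks to zero, fewer moments are needed and the
selected design need not converge.

\begin{assumption}[Horizon-indexed range]\label{a:hor}
For some real $s>2$ and integer $q\ge0$, we have $\E T^s<\infty$ and
$\sqrt n\,\hi^{q+1}\to0$. In addition, one of the following holds.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $\hi=O(n^{-1/s}\log n)$.
\item The recursion is on-policy TD and $\sqrt n\,\hi^{s-1}\to0$.
\end{enumerate}
\end{assumption}

Fix $w_{\max}<\infty$. Let $\mathcal W_n$ be the set of designs of order $q$
with stepsizes in $I_n$ and $\sum_\ell|w_\ell|\le w_{\max}$. The number of
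levels is unrestricted.

\begin{theorem}[Design-uniform FCLT for $\theta^*$]\label{thm:star}
Under Assumptions~\ref{a:chain}--\ref{a:init} and~\ref{a:hor},
\begin{equation}\label{eq:star}
 \sup_{\mathcal W_n}\ \max_{k\le n}\ n^{-1/2}
 \Big|\sum_{t\le k}(\vartheta_t-\theta^*)-\barA^{-1}\sum_{t\le k}\xi_t\Big|
 \xrightarrow{p}0 .
\end{equation}
Consequently, for every sequence of designs in $\mathcal W_n$, deterministic or
data-dependent,
\begin{equation}\label{eq:starfclt}
 n^{-1/2}\sum_{t\le nr}(\vartheta_t-\theta^*)\dto\Omega_0^{1/2}\BM(r)
 \qquad\text{in }D([0,1],\R^d).
\end{equation}
If the initial values are only assumed uniformly bounded and
$n\lo/\log n\to\infty$, the same conclusions hold after $n$ initial observations
are discarded.
\end{theorem}

Combining \eqref{eq:starfclt} with \eqref{eq:transfer} gives the following.

\begin{corollary}[Post-selection inference]\label{cor:select}
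In the setting of Theorem~\ref{thm:star}, let $R\Omega_0R^\top\succ0$. For any
measurable rule that selects a design in $\mathcal W_n$ from the data, the
region computed from the selected path satisfies
$\Pr(R\theta^*\in\mathcal R_n)\to1-\eta$.
\end{corollary}

For instance, one may run $O(\log n)$ recursions on a dyadic grid spanning
$I_n$, extrapolate each set of $q+1$ neighbors, and report the shortest of the
resulting intervals. Asymptotically, this needs no sample splitting and no
multiplicity correction.

\subsection{Rate Window and TD Burn-In}

For $\alpha_n=n^{-\nu}$, Theorem~\ref{thm:star} gives the windows in
Table~\ref{tab:regimes}. A fixed initial value needs no burn-in when $\nu<1/2$.
This part of each window is nonempty for every $s>2$ and $q\ge1$. The
first-order window $1/4<\nu<1/2$ of \citet{ZZS} survives intact with three
moments of $T$ for on-policy TD, and with four for general recursions.

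Under uniform ergodicity we may take $s>2(q+1)$, and (H1) is then implied by the
bias condition. This recovers Theorem 7 of \citet{ZZS}, with their condition
$n^{1-2/p}\alpha_n\to\infty$ weakened to $n\alpha_n\to\infty$. With polynomial
tails, the window has a second lower endpoint, which does not move as the RR
order grows.

\section{Necessity of the Conditions}\label{sec:nec}

In this section all recursions start at $\theta^*$, so no failure is caused by
an initial error.

\begin{theorem}[Sharp recurrence conditions]\label{thm:nec-fixed}
Fix any law on $\{2,3,\dots\}$ with finite mean.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose its third moment is infinite. For every $\gamma\in[0,1)$ there is
a scalar on-policy TD problem, with $T$ of this law, such that
$n^{-1/2}(\sum_{t\le n}\theta_t^\alpha-c_n)$ is not tight for any
$\alpha\in(0,1)$ and any constants $c_n$.
\item Suppose it has no exponential moment. There is a scalar recursion
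satisfying Assumptions~\ref{a:chain} and~\ref{a:mean}, with $T$ of this law, for
which the same is true for all sufficiently small $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp windows]\label{thm:nec-window}
Let $s>2$ and $\alpha_n\to0$. Use stepsizes $a_\ell\alpha_n$ with fixed distinct
nodes $a_\ell>0$ and fixed nonzero weights. Suppose the design has order $q$ and
$\sum_\ell w_\ell a_\ell^{q+1}\ne0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The limit \eqref{eq:starfclt} holds for every problem satisfying
Assumptions~\ref{a:chain} and~\ref{a:mean} and $\E T^s<\infty$ if and only if
\[
 n\alpha_n\to\infty,\qquad \sqrt n\,\alpha_n^{q+1}\to0,\qquad
 \alpha_n=O(n^{-1/s}\log n).
\]
\item The first two conditions remain necessary within on-policy TD. If
$\alpha_n=n^{-\nu}$ with $0<\nu<1/\{2(s-1)\}$, then \eqref{eq:starfclt} fails
for some on-policy TD problem with $\E T^s<\infty$.
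\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

The self-normalized procedure of \citet{ZZS} is valid, with unchanged critical
values, on much slower chains than their theory covers and after data-dependent
tuning. How slow the chain may be depends on the recursion. At a fixed stepsize,
on-policy TD needs exactly one more moment of the regeneration time than a sample
mean, while a general linear recursion needs an exponential moment.

The results are asymptotic, with fixed dimension and bounded updates. The
converses are worst-case statements, and a particular problem may behave better.
We do not decide the boundary exponent $\nu=1/\{2(s-1)\}$ for TD, and we make no
claim that the largest stepsizes in Assumption~\ref{a:fixed} are optimal. We also
do not study the self-normalized statistic where the FCLT fails, or rules that
change the stepsize during a run.

\appendix

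\section{Stability Estimates}\label{app:stab}

In Appendices~\ref{app:stab}--\ref{app:limits}, the constants $c,C>0$ may change
from line to line. They never depend on $z$, $n$, or the cycle index.

\subsection{On-Policy TD}

\begin{lemma}\label{lem:td}
Consider on-policy TD with $u=\infty$. Let $\E T^p<\infty$ for some $p>2$, and
let $\rho>0$ satisfy $\gamma^2\rho^2<(1-\gamma^2)(1-\rho)$. For small enough
$\omega$, conditions \eqref{S1} and \eqref{S2} hold on $\Sec$, and
$h_1^*\le C|z|^{1/2}T^{3/2}$.
\end{lemma}

\begin{proof}
Here $\xi_t=\varphi_{t-1}\varepsilon_t$ with bounded scalars $\varepsilon_t$. Thus
\[
 e_t=e_{t-1}+z\varphi_{t-1}(\delta_t+\varepsilon_t),\qquad
 \delta_t=(\gamma\varphi_t-\varphi_{t-1})^\top e_{t-1}.
\]
Put $a=|z|$, $v_t=\varphi_t^\top e_t$, and $\En_t=|e_t|^2-a|v_t|^2$, so that
$(1-\rho)|e_t|^2\le\En_t\le|e_t|^2$. We claim that, for arbitrary $\varepsilon_t$,
\begin{equation}\label{eq:energy}
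 \En_t\le\En_{t-1}-ca(|v_{t-1}|^2+|\delta_t|^2)+Ca|\varepsilon_t|^2 .
\end{equation}
Write $v=v_{t-1}$, $w=\varphi_t^\top e_{t-1}$, $\delta=\delta_t=\gamma w-v$,
$\chi=\varphi_t^\top\varphi_{t-1}$, and $\delta'=(z/a)(\delta+\varepsilon_t)$.
Expanding gives
\[
 (\En_t-\En_{t-1})/a\le2\re(\bar v\delta')+a|\delta'|^2+|v|^2-|w+a\chi\delta'|^2 .
\]
With $\delta$ in place of $\delta'$, the right side equals $\gamma^2|w|^2-X$,
where $X=|w+a\chi\delta|^2+(1-a)|\delta|^2$. Cauchy--Schwarz gives
$|w|^2\le\{1+a^2/(1-a)\}X$, and $\gamma^2\{1+\rho^2/(1-\rho)\}<1$ by hypothesis.
Hence
\[
 \gamma^2|w|^2-X\le-cX\le-c'(|v|^2+|w|^2+|\delta|^2).
\]
Restoring $\delta'$ costs at most
$C(\omega|\delta|+|\varepsilon_t|)(|v|+|w|+|\delta|+|\varepsilon_t|)$. For small
$\omega$, Young's inequality gives \eqref{eq:energy}.

Taking $\varepsilon\equiv0$ shows that every product $\Pi^z_{i:t}$ has norm at
most $(1-\rho)^{-1/2}$, which gives \eqref{S2}. Starting from zero shows that
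$|y_t|^2\le C|z|T$ on the first cycle, which gives the bound on $h_1^*$.

For \eqref{S1}, let $\varepsilon\equiv0$. Call a time interval $(t_0,t_1]$
\emph{good} if $t_1-t_0\le l$ and
$\sum_{t_0<t\le t_1}\varphi_{t-1}\varphi_{t-1}^\top\succeq I$. On a good
interval put $\mathcal D=\sum_t(|v_{t-1}|^2+|\delta_t|^2)$. Then
$|e_{t-1}-e_{t_0}|^2\le l\mathcal D$, and so
\[
 \En_{t_0}\le|e_{t_0}|^2\le\sum_t|\varphi_{t-1}^\top e_{t_0}|^2
 \le2(1+l^2)\mathcal D.
\]
By \eqref{eq:energy}, $\En_{t_1}\le e^{-c_l|z|}\En_{t_0}$. Since
$\Sigma_\varphi\succ0$, the law of large numbers provides $k$ and $l$ such that
$k$ consecutive cycles form a good interval with probability at least $1/2$.
Divide the cycles $1,2,\dots$ into groups of $k+1$. The events that the last
$k$ cycles of a group form a good interval are independent of each other and of
$(U_i)_{i\le0}$. As $\En_t$ never increases,
\[
 \E_0|M_j\cdots M_1|^p\le
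 C\big(\tfrac12+\tfrac12e^{-c_lp|z|/2}\big)^{\lfloor j/(k+1)\rfloor}.\qedhere
\]
\end{proof}

\subsection{General Linear Recursions}

\begin{lemma}\label{lem:lyap}
Suppose \eqref{S2} holds on a sector for some $p>2$ and some cutoff. Then
\eqref{S1} holds on the part of it where $|z|<\rho_0$ and $|\arg z|<\omega_0$.
The numbers $\rho_0,\omega_0>0$ and the constants in \eqref{S1} depend only on
the problem, $p$, and the constant in \eqref{S2}.
\end{lemma}

\begin{proof}
Let $Q\succ0$ solve $\barA^\top Q+Q\barA=I$, and put $|x|_Q^2=x^*Qx$ on
$\mathbb C^d$. For small $\omega_0$ we have $\re(z\,x^*Q\barA x)\ge c|z||x|_Q^2$.
The matrix $\Psi_j=\E_jB_{j+1}(0)-\lambda\barA$ is a bounded centered function of
$U_j$. For small $|z|$, define $\widetilde B_j$ by
\[
 I-z\widetilde B_j=(I-z\Psi_j)M_j(I-z\Psi_{j-1})^{-1}.
\]
Then $|\widetilde B_j-B_j-\Psi_j+\Psi_{j-1}|\le C|z|(1+|B_j|)$. By
\eqref{eq:elem}, \eqref{S2}, and $T_j^2W_j\le(T_jW_j)^p$,
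\[
 \E_{j-1}|\widetilde B_j|^p\le C,\qquad
 |\E_{j-1}\widetilde B_j-\lambda\barA|\le C|z| .
\]
Now use
$|x+v|_Q^p\le|x|_Q^p+p|x|_Q^{p-2}\re(x^*Qv)+C(|x|_Q^{p-2}|v|_Q^2+|v|_Q^p)$ with
$v=-z\widetilde B_jx$. It gives
$\E_{j-1}|(I-z\widetilde B_j)x|_Q^p\le(1-c|z|+C|z|^2)|x|_Q^p$. Iterate this for
small $|z|$. In the product, the conjugating factors cancel except for the two
outer ones, which are bounded and have bounded inverses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Case (F1) is Lemma~\ref{lem:td} with $p=3$ and $\rho$ slightly above $\bar\alpha$.

In case (F2), $W_1\le e^{K_A|z|T}$. Hence $\|T^2W_1\|_{(3)}\le C$ for small
$|z|$, which gives \eqref{S2} and \eqref{S3} with $p=3$. Lemma~\ref{lem:lyap}
gives \eqref{S1} on a sector of some radius $\rho$. We set $\alpha_0=\rho/2$.

In case (F3), the argument for (F2) covers $|z|<2\alpha_0$. After reducing
$\omega$, it remains to treat a complex neighborhood of $[\alpha_0,\bar\alpha]$.
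Choose $t_0$ with $\sup_y\E_y|\Pi_{1:t_0}^\alpha|^{p_0}\le1/4$ on this interval.
The product $\Pi^z_{1:t_0}$ is locally Lipschitz in $z$, uniformly in the data,
so the bound $1/2$ holds on a neighborhood. There the Markov property yields
$\sup_y\E_y|\Pi_{i+1:t}^z|^{p_0}\le Ce^{-c(t-i)}$. Given $U_0$, the law of the
path after $\tau_0$ is at most $\epsilon_0^{-1}$ times that of the chain started
at $Y_{\tau_0}$. Hence
$\|\Pi^z_{\tau_0+i+1:\tau_0+t}\|_{(p_0)}\le Ce^{-c(t-i)}$. Now
\[
 |M_j\cdots M_1|\le\sum_{t\ge j}|\Pi^z_{\tau_0+1:\tau_0+t}|,\qquad
 T^2W_1\le\sum_{0\le i\le t}T^2\one\{T\ge t\}\,|\Pi^z_{\tau_0+i+1:\tau_0+t}| .
\]
The first bound gives \eqref{S1}. By H\"older's inequality and the geometric tail
of $T$, the second gives $\|T^2W_1\|_{(p)}\le C$ for $2<p<\min\{p_0,3\}$.
Conditions \eqref{S2} and \eqref{S3} follow.
\end{proof}

\begin{lemma}\label{lem:hor}
Under Assumption~\ref{a:hor} there are $p>2$ and cutoffs $u_n$ with
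$\sqrt n\,\hi^{p-1}\to0$ and $n\Pr(T>u_n)\to0$, such that for large $n$
conditions \eqref{S1} and \eqref{S2} hold with $\rho=2\hi$. The constants
$\omega,c,C$ do not depend on $n$.
\end{lemma}

\begin{proof}
Under (H2), use Lemma~\ref{lem:td} with $p=s$, $u_n=\infty$, and a fixed small
radius.

Under (H1), fix $p\in(1+s/2,s)$. Then $(p-1)/s>1/2$, so $\sqrt n\,\hi^{p-1}\to0$.
Since $\E T^s<\infty$, we can choose $u_n=o(n^{1/s})$ with $n\Pr(T>u_n)\to0$. Let
$|z|\le2\hi$ and let $n$ be large. If $T>u_n$, then $W_1=1$. If
$T\le n^{1/(2s)}$, then $|z|T\le1$ and $W_1\le e^{K_A}$. In the remaining case,
\[
 W_1\le e^{2K_A\hi u_n}=n^{o(1)}\le T^{s/p-1}.
\]
Thus $(TW_1)^p\le CT^s$, which gives \eqref{S2}. Lemma~\ref{lem:lyap} gives
\eqref{S1}.
\end{proof}

\section{Proof of the Cycle Decomposition}

\paragraph{Part (a).}
The series converges in $L^p$ by \eqref{S1}, \eqref{S2}, and \eqref{eq:elem}. Let
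$l=\lceil1/|z|\rceil$ and $\Gamma_i=g_1+\dots+g_i$. By \eqref{eq:zero} and
\eqref{eq:elem}, $|\E g_1|\le C|z|$. The Doob and Marcinkiewicz--Zygmund
inequalities, applied to even and odd indices separately, give
$\|\max_{i\le l}|\Gamma_i|\|_p\le C|z|^{-1/2}$. Summation by parts gives
\[
 z\sum_{i=1}^lM_l\cdots M_{i+1}g_i
 =z\Gamma_l-z^2\sum_{i=1}^lM_l\cdots M_{i+1}B_i\Gamma_{i-1},
\]
and the right side has $L^p$ norm at most $C|z|^{1/2}$. Cut the series for
$x_0^\circ$ into blocks of $l$ terms. By \eqref{S1}, the $k$th block from the end
has norm at most $Ce^{-ck}|z|^{1/2}$. Hence $\|x_0^\circ\|_p\le C|z|^{1/2}$.

Next, $x_i^\circ=x_0^\circ-z\sum_{j=1}^iB_jx_{j-1}^\circ+z\Gamma_i$ shows that
$\|\max_{0\le i\le l}|x_i^\circ|\|_p\le C|z|^{1/2}$. At most $1+n|z|$ such
blocks cover $\{0,\dots,n\}$, which proves (a).

\paragraph{Part (b).}
Define
\[
 G_j=z\sum_{k>j}\E_j[N_kM_{k-1}\cdots M_{j+1}].
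\]
This is a function of $U_j$, and $|G_j|\le C$ by \eqref{S1} and \eqref{S2}. The
tower property gives $G_{j-1}=\E_{j-1}[zN_j+G_jM_j]$. Since
$\E_{j-1}G_j=\E G_0=:\bar G$, this reads
\begin{equation}\label{eq:H}
 G_{j-1}=\bar G+zH_{j-1},\qquad H_{j-1}:=\E_{j-1}[N_j-G_jB_j].
\end{equation}
Thus $H_j=H(U_j)$ is centered and $|H_j|\le C$. Put
$K_j=N_j-G_jB_j+H_j-H_{j-1}$. Then $\E_{j-1}K_j=0$ and $|K_j|\le CT_jW_j$. By
\eqref{eq:cycle} and \eqref{eq:H},
\[
 G_jx_j^\circ-G_{j-1}x_{j-1}^\circ=z\{(K_j-N_j)x_{j-1}^\circ+G_jg_j\}.
\]
As $\sum_{t\in\cyc_j}e_t^\circ=N_jx_{j-1}^\circ+h_j$, we obtain
\eqref{eq:decomp}. The bound on $G_j-\barA^{-1}$ is proved with part (c).

For holomorphy, recall that the supremum of a holomorphic function on a disc is
at most a constant times its $L^1$ norm on a larger disc. Our moment bounds are
locally uniform in $z$, so they provide integrable majorants on compact sets.
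Therefore expectations and conditional expectations preserve holomorphy, and the
series for $x_j^\circ$ and $G_j$ converge locally uniformly almost surely.

\paragraph{Part (c).}
Say that a function of $z\in\Sec$ with values in a normed space is
\emph{expandable} if it equals a polynomial of degree less than $m$ plus
$O(|z|^m)$ near zero. The bounds on coefficients and remainder may depend only
on the quantities listed in the proposition. Products of expandable functions are
expandable. By the Neumann series, so is the inverse of an expandable operator
whose constant term is a fixed invertible operator.

Let $F=\sum_iF^{[i]}z^i$ be one of $B_1,g_1,N_1,h_1$. On the disc $|z|\le1/T$ we
have $W_1\le e^{K_A}$, so $|F|\le CT$ by \eqref{eq:elem}. Cauchy's estimate gives
$|F^{[i]}|\le CT^{i+1}$. We deduce that
\begin{equation}\label{eq:taylor}
 \Big|F(z)-\sum_{i<m}F^{[i]}z^i\Big|\le CTW_1(|z|T)^m\le C|z|^m(TW_1)^p .
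\end{equation}
Indeed, if $|z|T\le1/2$, sum the tail of the power series. If $|z|T>1/2$, bound
$F(z)$ by \eqref{eq:elem} and each Taylor term separately, using $m\ge1$. By
\eqref{S2}, the right side of \eqref{eq:taylor} has conditional mean at most
$C|z|^m$ given $U_0$.

Consider pairs $(\bar G,H)$, where $\bar G$ is a matrix and $H$ is a centered
matrix-valued function in $L^\infty$. Define an operator from such pairs into
$L^\infty$ by
\[
 \mathcal L_z(\bar G,H)=H(U_0)+\E_0[\{\bar G+zH(U_1)\}B_1(z)].
\]
Equation \eqref{eq:H} says that $\mathcal L_z(\bar G,H)=\E_0N_1$. Both
$\mathcal L_z$ and $\E_0N_1$ are expandable by \eqref{eq:taylor}. The operator
$\mathcal L_0$ does not depend on the cutoff, and it is invertible: by
\eqref{eq:zero}, the unique solution of $\mathcal L_0(\bar G,H)=V$ is
\[
 \bar G=(\E V)(\lambda\barA)^{-1},\qquad H=V-\bar G\,\E_0B_1(0).
\]
Hence $G=\bar G+zH$ is expandable in $L^\infty$. Its constant term is
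$\barA^{-1}$, because $\E_0N_1(0)=\lambda I$. By \eqref{eq:taylor} again, $\beta$
is expandable, with constant term $\lambda^{-1}\barA^{-1}\E g_1(0)=0$. This
proves (c) near zero, and the case $m=1$ gives $|G_j-\barA^{-1}|\le C|z|$. Away
from zero, both bounds follow from the boundedness of $G$ and $\beta$. \qed

\section{From the Cycle Decomposition to the Functional Limits}\label{app:limits}

We treat two settings together. \emph{Setting F} is that of
Theorem~\ref{thm:uniform}, where Assumption~\ref{a:fixed} is used only through
\eqref{S1}--\eqref{S3}. \emph{Setting H} is that of Theorem~\ref{thm:star}, with
the sector and cutoff of Lemma~\ref{lem:hor}. With probability tending to one,
none of the first $n$ cycles exceeds the cutoff. On that event the modified and
original recursions agree up to time $n$ for every stepsize, so we work with the
modified one. In Setting H we replace \eqref{S3} by
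\begin{equation}\label{eq:split}
 \|h_1^*\one\{|z|T\le1\}\|_2\le C|z|^\kappa,\qquad
 \|h_1^*\one\{|z|T>1\}\|_1\le C|z|^{p-1}.
\end{equation}
To see this, start from $h_1^*\le CTW_1(|z|T)$. Bound the last factor by
$(|z|T)^\kappa$ on the first event and by $(|z|T)^{p-1}$ on the second. Then use
\eqref{S2} and $2+2\kappa\le p$.

\begin{lemma}[Maximal inequality over stepsizes]\label{lem:max}
Let $\{F_k\}$ be countably many random holomorphic functions on $\Sec$. For
$0\le a\le b\le\hi$,
\[
 \E\sup_{\alpha\in[a,b],\,\alpha>0}\ \sup_k\{|F_k(\alpha)|+\alpha|F_k'(\alpha)|\}
 \le C\int_{\Sec\cap\{a/2\le|z|\le2b\}}\E\sup_k|F_k(z)|\,\frac{d^2z}{|z|^2},
\]
where $d^2z$ is area measure.
\end{lemma}

\begin{proof}
The angle $\omega$ and the ratio $\rho/\hi>1$ are fixed. So for a fixed
$\epsilon\in(0,1/2)$, the closed disc with center $\alpha$ and radius
$\epsilon\alpha$ lies in the domain of integration. The mean value property and
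Cauchy's formula bound $|F_k(\alpha)|+\alpha|F_k'(\alpha)|$ by $C\alpha^{-2}$
times the integral of $|F_k|$ over this disc. On the disc $|z|\le2\alpha$. Take
suprema and then expectations.
\end{proof}

Thus, for $\varsigma>0$, a pointwise bound $|z|^{\varsigma}$ yields the uniform
bound $Cb^{\varsigma}$, and a pointwise bound $|z|^{-\varsigma}$ yields
$Ca^{-\varsigma}$. No logarithm is lost.

\begin{lemma}[Reduction]\label{lem:red}
Let $J(k)=\#\{j\ge1:\tau_j\le k\}$. In both settings,
\[
 \sup_{\alpha\in I_n}\max_{k\le n}
 \Big|\sum_{t=1}^k\{e_t^\alpha-\beta(\alpha)\}-\sum_{j=1}^{J(k)}\zeta_j(\alpha)\Big|
 =o_p(\sqrt n).
\]
\end{lemma}

\begin{proof}
\emph{Initial segment.} The updates are bounded, so
$|e_t^\alpha|\le C^{\tau_0}\alpha^{1/2}(1+\Delta_n)$ for $t\le\tau_0$ and
$\alpha\in I_n$. Since $\tau_0<\infty$ almost surely and
$1+\Delta_n=o_p(\sqrt{n\lo})$, the times $t\le\tau_0$ contribute $o_p(\sqrt n)$.

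\emph{Transient.} For $t\in\cyc_j$ with $j\ge1$, we have
$e_t-e_t^\circ=\Phi_tM_{j-1}\cdots M_1(e_{\tau_0}-x_0^\circ)$. Let $\Lambda_k(z)$
be the sum of these matrices over $\tau_0<t\le k$. By \eqref{S1} and \eqref{S2},
\begin{equation}\label{eq:transient}
 \Big\|\sup_k|\Lambda_k|\Big\|_{(p)}
 \le\sum_{j\ge1}\big\|T_jW_j|M_{j-1}\cdots M_1|\big\|_{(p)}\le C/|z| .
\end{equation}
Apply Lemma~\ref{lem:max} to $z^{1/2}\Lambda_k$ and to $\Lambda_kx_0^\circ$. Both
are $O_p(\lo^{-1/2})$, uniformly in $k$ and $\alpha\in I_n$. The transient
therefore contributes $O_p(\lo^{-1/2})(1+\Delta_n)=o_p(\sqrt n)$. This step is
pathwise in $e_{\tau_0}$, so it needs neither independence nor regularity of the
initial values.

\emph{Stationary part.} Let $\tau_0\le k\le n$ and $J=J(k)$, so that $J<n$. By
\eqref{eq:decomp}, what remains is the holomorphic function
\[
 F_k(z)=-z^{-1}(G_Jx_J^\circ-G_0x_0^\circ)
 +\sum_{\tau_J<t\le k}(\Phi_tx_J^\circ+y_t-\beta).
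\]
We have $\|T_jW_j|x_{j-1}^\circ|+T_j|\beta|\|_p\le C|z|^{1/2}$. Together with
Proposition~\ref{prop:decomp}(a), this gives, for $|z|\ge\lo/2$,
\[
 n^{-1/2}\E\max_k|F_k(z)|\le C(n|z|)^{1/p-1/2}+Cn^{1/p-1/2}|z|^{1/2}
 +n^{-1/2}\E\max_{1\le j\le n}h_j^* .
\]
Integrate as in Lemma~\ref{lem:max}. The first term gives $C(n\lo)^{1/p-1/2}\to0$,
and the second also tends to zero. In Setting F, the third term is at most
$C|z|^\kappa$ by \eqref{S3}. It tends to zero for each $z$, because the $h_j^*$
are identically distributed and square integrable. Dominated convergence
applies. In Setting H, \eqref{eq:split} bounds the third term by
$C(|z|^\kappa+\sqrt n|z|^{p-1})$, whose integral is at most
$C(\hi^\kappa+\sqrt n\,\hi^{p-1})\to0$.
\end{proof}

Put $\zeta_j(0)=f_j(0)=\barA^{-1}g_j(0)$ and
$X_n(r,z)=n^{-1/2}\sum_{1\le j\le nr}\zeta_j(z)$ for $r\in[0,1]$. Since
$\E T^2<\infty$,
\begin{equation}\label{eq:edge}
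 \max_{k\le n}\Big|\sum_{j=1}^{J(k)}\zeta_j(0)-\barA^{-1}\sum_{t=1}^k\xi_t\Big|
 \le C\Big(\tau_0+\max_{1\le j\le n}T_j\Big)=o_p(\sqrt n).
\end{equation}
We also have
\begin{equation}\label{eq:near0}
 \E\sup_r|X_n(r,z)-X_n(r,0)|\le
 \begin{cases}C|z|^\kappa&\text{in Setting F},\\
 C(|z|^\kappa+\sqrt n|z|^{p-1})&\text{in Setting H}.\end{cases}
\end{equation}
To prove this, note that the $K_jx_{j-1}^\circ$ are martingale differences with
$L^2$ norm at most $C|z|^{1/2}$. The variables
\[
 f_j(z)-f_j(0)=h_j+\big[(G_j-\barA^{-1})g_j+\barA^{-1}\{g_j-g_j(0)\}-\beta T_j\big]
\]
are centered and $1$-dependent. By \eqref{eq:elem}, the bracket is at most
$C|z|^\kappa(T_jW_j)^{1+\kappa}$, so its $L^2$ norm is at most $C|z|^\kappa$.
Doob's inequality, applied to the martingale and to the even and odd $f_j$
terms, now gives the first case by \eqref{S3}. For the second case, first remove
the centered version of $h_j\one\{|z|T_j>1\}$ and bound its sum term by term in
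$L^1$. Then use \eqref{eq:split}.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For $\alpha\in[0,\bar\alpha]$, let $\hat f_j=\E_jf_{j+1}$, a centered function of
$U_j$. Put $D_j(\alpha)=\zeta_j+\hat f_j-\hat f_{j-1}$. These are jointly
stationary, ergodic, square-integrable martingale differences, and
$\max_{0\le j\le n}|\hat f_j|=o_p(\sqrt n)$. Partial sums of such differences
satisfy the FCLT \citep[Theorem 18.3, with the Cram\'er--Wold device]{Bil}. Hence
any finitely many sections $X_n(\cdot,\alpha)$ converge jointly to Brownian
motions with cross-covariances $\lambda\Omega(\alpha,\alpha')$, where
\begin{equation}\label{eq:kernel}
 \Omega(\alpha,\alpha')=\lambda^{-1}\E[D_1(\alpha)D_1(\alpha')^\top].
\end{equation}
Lemma~\ref{lem:max} and \eqref{eq:near0} give, for $0<b\le\bar\alpha$,
\[
 \E\sup_{r,\ \alpha\le b}|X_n(r,\alpha)-X_n(r,0)|\le Cb^\kappa,\qquad
 \E\sup_{r,\ b\le\alpha\le\bar\alpha}|\partial_\alpha X_n(r,\alpha)|\le C/b .
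\]
So $X_n$ is approximated in the supremum norm, uniformly in $n$, by its sections
on a finite grid of stepsizes. It is therefore asymptotically equicontinuous in
$(r,\alpha)$. With the convergence of finite-dimensional laws, this gives
$X_n\dto X$ in $\ell^\infty$ for a continuous centered Gaussian field $X$
\citep[Section 1.5]{VW}.

The strong law gives $\sup_r|J(\lfloor nr\rfloor)/n-r/\lambda|\to0$ almost
surely, and $|\alpha\vee\lo-\alpha|\le\lo\to0$. Lemma~\ref{lem:red} now proves
the theorem with $Z(r,\alpha)=X(r/\lambda,\alpha)$. Finally, \eqref{eq:edge} and
\eqref{eq:omega0} show that $\Omega(0,0)=\Omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
By Lemma~\ref{lem:max} and \eqref{eq:near0},
\[
 \E\sup_{r,\ \alpha\le\hi}|X_n(r,\alpha)-X_n(r,0)|
 \le C(\hi^\kappa+\sqrt n\,\hi^{p-1})\to0 .
\]
With Lemma~\ref{lem:red} and \eqref{eq:edge}, this yields
\[
 \sup_{\alpha\in I_n}\max_{k\le n}
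 \Big|\sum_{t\le k}e_t^\alpha-k\beta(\alpha)-\barA^{-1}\sum_{t\le k}\xi_t\Big|
 =o_p(\sqrt n).
\]
Combining levels with the weights of a design in $\mathcal W_n$ multiplies this
error by at most $w_{\max}$. Take $m=\min\{q+1,p-1\}$ in
Proposition~\ref{prop:decomp}(c). The polynomial $\pi_m$ may depend on $n$
through the cutoff. However, it has degree at most $q$ and no constant term, so
every design of order $q$ annihilates it. Thus
\[
 \sqrt n\,\Big|\sum_\ell w_\ell\beta(\alpha_\ell)\Big|
 \le Cw_{\max}\sqrt n\,\hi^m\to0 .
\]
This proves \eqref{eq:star}, and \eqref{eq:starfclt} follows from
\eqref{eq:omega0}.

For the burn-in statement, run this argument up to time $2n$ with initial value
$\theta^*$. Another bounded initial value adds $\Pi^\alpha_{1:t}e_0^\alpha$ at
time $t$, and $|\Pi^\alpha_{1:\tau_0}e_0^\alpha|=O_p(1)$ uniformly in $\alpha$.
With probability tending to one, all times after $n$ belong to cycles
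$j>n/(2\lambda)$. The corresponding tail of the sum in \eqref{eq:transient} is at
most $C|z|^{-1}e^{-cn|z|}$. By Lemma~\ref{lem:max}, the added terms contribute
$O_p(\lo^{-1}e^{-cn\lo})$, which is $o_p(1)$ when $n\lo/\log n\to\infty$.
\end{proof}

\section{Counterexamples}

All examples use one renewal chain, started at the state $0$. From $0$, draw a
length $k\ge2$ from a given law with mean $\lambda$, and an independent fair sign
$\sigma$. Visit the states $(k,1,\sigma),\dots,(k,k-1,\sigma)$ in order, and then
return to $0$. The chain of transitions is positive recurrent. It regenerates on
entering $0$, so $T$ has the given law. We put three scalar problems on it.
\begin{description}
\item[Model 1 (on-policy TD).] Set $\varphi(0)=0$ and
$\varphi(k,i,\sigma)=k^{-1/2}$. The reward is $\sigma$ on leaving $(k,i,\sigma)$
and $0$ on leaving $0$.
\item[Model 2 (linear).] Set $(A_t,b_t)=(2\lambda,0)$ on leaving $0$, and
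$(A_t,b_t)=(-1,\sigma)$ otherwise. Then $\barA=1+1/\lambda>0$.
\item[Model 3 (on-policy TD, $\gamma=0$).] Set $\varphi=0$ at the states
$(k,k-1,\sigma)$ and $\varphi=1$ elsewhere. The reward is $1$ on leaving $0$, and
$0$ otherwise.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:nec-fixed}]
Use Model 1 with $\alpha<1$ for (a), and Model 2 with $\alpha<1/(2\lambda)$ for
(b). In both, $\theta^*=0$, and the multipliers $1-\alpha A_t$ are positive and
do not depend on the signs. Given the excursion lengths, we can therefore write
$S:=\sum_{t\le n}\theta_t^\alpha=\sum_jv_j\sigma_j$, with independent signs
$\sigma_j$ and constants $v_j\ge0$.

Suppose excursion $j$ has length $k$ and ends by time $n$. Count only its effect
on the iterates within that excursion. In Model 1 this gives
\[
 v_j\ge\sum_{i=1}^{k-1}\alpha k^{-1/2}\,i\,(1-\alpha/k)^k
 \ge\tfrac14\alpha(1-\alpha)k^{3/2}.
\]
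In Model 2 it gives $v_j\ge(1+\alpha)^{k-1}-1$. In each case, the square of the
lower bound has infinite mean by hypothesis. By the strong law,
$V_n:=\sum_jv_j^2$ satisfies $V_n/n\to\infty$ almost surely.

Given the lengths, $S$ is symmetric, with variance $V_n$ and fourth moment at most
$3V_n^2$. The Paley--Zygmund inequality gives $|S|\ge\sqrt{V_n}/2$ with
conditional probability at least $3/16$. By symmetry,
$|S-c_n|\ge\sqrt{V_n}/2$ with conditional probability at least $3/32$. Hence
$n^{-1/2}(S-c_n)$ is not tight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec-window}]
Sufficiency in (a) is Theorem~\ref{thm:star}. We prove the four necessity claims
in turn.

\emph{Step 1: $n\alpha_n\to\infty$.} Suppose $n\alpha_n$ is bounded along a
subsequence. Gronwall's inequality in \eqref{eq:err} gives, at each level,
\[
 \max_{t\le n}|e_t|\le C\alpha_n\max_{k\le n}\Big|\sum_{t\le k}\xi_t\Big|
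 =O_p(n^{-1/2}).
\]
The path in \eqref{eq:starfclt} then has total variation $O_p(1)$, so every weak
limit has finite variation. Thus \eqref{eq:starfclt} fails whenever
$\Omega_0\ne0$, for example in Model 1 with bounded $T$.

\emph{Step 2: $\alpha_n=O(n^{-1/s}\log n)$.} Rescale so that the largest node is
$1$. If the condition fails, choose increasing $n_i\ge2^{i+1}$ with
$2^in_i^{-1/s}\log n_i\le\alpha_{n_i}\le1$. Put
\[
 k_i=1+\lceil2\alpha_{n_i}^{-1}\log n_i\rceil\le C2^{-i}n_i^{1/s}.
\]
For each $i$, give $T$ mass $1/n_i$ at $k_i$, and put the remaining mass at $2$.
Then $\E T^s<\infty$. Use Model 2.

The first $\lfloor n_i/(2\lambda)\rfloor$ excursions end by time $n_i$ with
probability tending to one. They include one of length $k_i$ with probability
bounded away from zero. At the end of the first such excursion, the coefficient
of its sign in $\vartheta_t$ is
\[
 \sum_\ell w_\ell\{(1+a_\ell\alpha_{n_i})^{k_i-1}-1\}.
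\]
The largest node dominates this sum, because $\alpha_{n_i}k_i\to\infty$. Also
$(1+\alpha_{n_i})^{k_i-1}\ge n_i$. So the coefficient is at least $cn_i$ in
modulus for large $i$. Given everything else, at least one of the two values of
the sign makes $|\vartheta_t|\ge cn_i$. This contradicts \eqref{eq:starfclt},
which would imply $\max_{t\le n}|\vartheta_t|=o_p(\sqrt n)$.

\emph{Step 3: $\sqrt n\,\alpha_n^{q+1}\to0$.} By Step 1 we may assume
$n\alpha_n\to\infty$. Use Model 3 with $\E T^s<\infty$. Lemma~\ref{lem:td} gives
\eqref{S1} and \eqref{S2} with $p=s$ and $\rho=1/2$. On a narrow sector,
$|1-z|\le1-c|z|$. Hence $|y_t|\le C\min\{1,|z|T\}$ in this model, which gives
\eqref{S3}. The proof of Theorem~\ref{thm:uniform} therefore applies, even when
$s<3$. It shows that the RR path centered at
$\sum_\ell w_\ell\theta_{a_\ell\alpha_n}$ converges to $\Omega_0^{1/2}\BM$.
Consequently, \eqref{eq:starfclt} requires
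\begin{equation}\label{eq:shift}
 \sqrt n\sum_\ell w_\ell(\theta_{a_\ell\alpha_n}-\theta^*)\to0 .
\end{equation}

We compute $\theta_\alpha$ as a long-run average. Let $\chi_j$ be the iterate at
the end of excursion $j$, and let $T'_j=T_j-1$. Then
$\chi_j=(1-\alpha)^{T_j'}\chi_{j-1}+\alpha(1-\alpha)^{T_j'-1}$. On the first
$T_j'$ transitions of the excursion,
$\theta_t-\theta_{t-1}=\alpha(R_t-\theta_{t-1})$, and on the last one the iterate
does not move. So the sum of $\theta_{t-1}$ over the excursion is
$1-(\chi_j-\chi_{j-1})/\alpha+\chi_j$. The long-run mean of $\chi_j$ is
$\alpha\E(1-\alpha)^{T'-1}/\{1-\E(1-\alpha)^{T'}\}$, where $T'=T-1$. This gives
\begin{equation}\label{eq:model3}
 \lambda\theta_\alpha=1+\frac{1/\psi(\alpha)-\alpha}{1-\alpha},\qquad
 \psi(\alpha)=\sum_{k\ge0}\Pr(T'>k)(1-\alpha)^k .
\end{equation}
For $T'$ uniform on $\{1,2\}$ we get $\lambda\theta_\alpha=2-1/(3-\alpha)$. All
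its Taylor coefficients are nonzero, so the sum in \eqref{eq:shift} has exact
order $\alpha_n^{q+1}$.

\emph{Step 4: the TD endpoint.} Let $0<\nu<1/\{2(s-1)\}$. If $s-1\ge q+1$, Step 3
applies. Otherwise choose a noninteger $m\in(s-1,q+1)$ with $\nu m<1/2$ and
$\sum_\ell w_\ell a_\ell^m\ne0$. This is possible because the last sum is a
nonzero analytic function of $m$. In Model 3, set $\Pr(T'>k)=1$ for $k<m$ and
$\Pr(T'>k)=|\binom mk|$ for $k>m$. These numbers are nonincreasing and of order
$k^{-m-1}$, so they define a law with $\E T^s<\infty$.

In the series $\alpha^m=\sum_k(-1)^k\binom mk(1-\alpha)^k$, all coefficients with
$k>m$ have the same sign. Hence $\psi(\alpha)$ is a polynomial plus or minus
$\alpha^m$, with $\psi(0)=\E T'>0$. By \eqref{eq:model3}, $\theta_\alpha$ is a
function analytic at zero plus $c\alpha^m+o(\alpha^m)$, with $c\ne0$. The design
reduces the analytic part to $\theta^*+O(\alpha^{q+1})$. The left side of
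\eqref{eq:shift} thus has exact order $n^{1/2-\nu m}$, which diverges.
\end{proof}

\end{document}
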